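# The Dist-PU Generalization Bound from an Entropy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Unlabeled (PU) learning trains a binary classifier without any negative label. For their method Dist-PU, Zhao et al. bound the classification risk by twice an empirical label distribution alignment risk, plus terms of order $\sqrt{\mathcal V/n}$. The difficulty in this bound is the absence of a logarithmic factor, which is usually obtained by estimating covering numbers and chaining through a sequence of nets. We give a short proof that uses neither covering numbers nor nets. It sorts the sample greedily by conditional entropy, reveals one bit at a time, and applies the Cauchy–Schwarz inequality once. The only theorems quoted are the Sauer–Shelah lemma and McDiarmid's inequality. The proof yields the full bound with the explicit constant $C=4$, with smaller confidence terms, and without the boundedness assumption.

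## 1. Introduction

In applications such as recommendation and medical screening, a few positive examples are confirmed and all other data remain unlabeled. Dist-PU [1] learns from such data by driving the mean predicted score to $1$ on the labeled positives and to the class prior on the unlabeled set. Its theoretical guarantee [1, Proposition 1] states that this objective controls the true risk uniformly over a class of VC dimension $\mathcal V$.

The part of this guarantee that concerns PU learning is a short calculation. The rest is uniform convergence at the rate $\sqrt{\mathcal V/n}$. Counting label patterns and taking a union bound loses a factor $\sqrt{\ln(n/\mathcal V)}$, and removing that factor normally takes a packing theorem followed by chaining. Since the guarantee contains the logarithm-free VC inequality as a limiting case (Sec. 4.2), quoting that inequality would only move the work elsewhere.

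We therefore simplify this step itself. Instead of approximating every function in the class, we follow the one function that best fits a vector of random signs. If its bits are revealed with the least predictable first, a single sequence of entropies controls both how much is known about the signs and how much remains unknown about the function. This paper makes three contributions:

- We bound the Rademacher average of a VC class by $4\sqrt{\mathcal V/n}$, directly from the Sauer–Shelah lemma.
- We deduce the Dist-PU bound with explicit constants, using no lemma of [1].
- We identify a notion of VC dimension that suffices for the bound, and show that the dimension of the hard classifiers alone does not.

## 2. Related work

Proofs of the sharp VC rate mainly follow two lines. The first is geometric. The bound of Vapnik and Chervonenkis [4] carries a logarithm, which is removed by the covering and chaining methods of Dudley [7], Talagrand [8] and Haussler [9]; see [10, Ch. 5] for a textbook account. Closest to our setting, Baraud [11] reduces real-valued functions to their level sets, and obtains explicit constants from Haussler's packing bound and chaining. We borrow this reduction and his notion of dimension. The packing step has since received new proofs [12, 13]. A recent self-contained derivation [14] and the extension to fat-shattering classes [15] still proceed by covering and chaining.

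The second line is information-theoretic. It regards the selected function as a random variable, a viewpoint that goes back to Fernique [16], and bounds the selection bias by mutual information [17]. Used in one step, this leaves a logarithm for VC classes [18]. Chained mutual information [19] removes it [20, 21], but takes VC covering numbers as an input.

Our proof belongs to the second line, and its individual estimates are known. Eq. (6) is the level-1 inequality of Boolean analysis [22], averaged over a partition. Bounding prediction error by entropy increments, and their sum by the Sauer–Shelah lemma, is an idea of Haussler, Kearns and Schapire [23]. Conditioning on successive coordinates also underlies the pinning lemma [24, 25]. On the PU side, the risk identity in Eq. (2) is due to du Plessis, Niu and Sugiyama [2], and the sigmoid loss appears in [3]. What we have not seen elsewhere is the combination of a greedy order with a weighted pairing of two martingales, which makes the covering step unnecessary.

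## 3. Methodology

### 3.1. Problem setting

Let $(x,y)$ be a random example with $y\in\{0,1\}$ and class prior $\pi_P=\Pr(y=1)$. The marginal law of $x$ is $p=\pi_Pp_P+(1-\pi_P)p_N$, where $p_P$ and $p_N$ are the class-conditional laws. We observe $n_L$ i.i.d. points $X_L$ from $p_P$ and $n_U$ i.i.d. points $X_U$ from $p$. Expectations under $p_P,p_N,p$ are written $\mathbb E_P,\mathbb E_N,\mathbb E_U$, and the two sample means are written $\hat{\mathbb E}_L,\hat{\mathbb E}_U$.

A real-valued model $f\in\mathcal F$ has the score $s_f=1/(1+e^{-f})$. It predicts $\hat y=1$ if $f>0$ and $\hat y=0$ if $f<0$, with ties broken arbitrarily. Its risk and its label distribution alignment risk are

$$
R=\Pr(\hat y\ne y),\qquad 
\hat R_{lab}=2\pi_P\big|\hat{\mathbb E}_Ls_f-1\big|+\big|\hat{\mathbb E}_Us_f-\pi_P\big|. \tag{1}
$$

The main text of [1] does not define the VC dimension of a real-valued class. We assume only the following.

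> **(A)** For each fixed $\tau\in\mathbb R$, the family of sets $\{x:f(x)>\tau\}$, $f\in\mathcal F$, has VC dimension at most $\mathcal V$.

This is the weak VC-major condition of [11]. It holds if $\mathcal V$ is the VC-subgraph dimension (pseudo-dimension), the VC-major dimension, or the VC dimension of a binary-valued class, since points shattered at a common threshold are also shattered in each of those senses. As usual, suprema over $\mathcal F$ are assumed measurable. Entropies $H$ are in nats, and $\|\cdot\|$ is the Euclidean norm.

We quote two classical results.

**Sauer–Shelah lemma** [5]. Let $A\subseteq\{0,1\}^n$ have VC dimension at most $\mathcal V$, where $\mathcal V\ge1$. On any $k$ coordinates, $A$ shows at most $\sum_{j\le\mathcal V}\binom kj$ patterns. This number is at most $(et/\mathcal V)^{\mathcal V}$ for every real $t\ge\max(k,\mathcal V)$.

**McDiarmid's inequality** [6]. Let $\Phi$ be a function of $n$ independent variables that changes by at most $1/n$ when one variable is changed. Then $\Phi\le\mathbb E\Phi+\sqrt{\ln(1/\eta)/(2n)}$ with probability at least $1-\eta$.

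### 3.2. Label distribution alignment

A wrong prediction forces $|s_f-y|\ge\frac12$, so $R\le2\,\mathbb E|s_f-y|$. Since $(1-\pi_P)\mathbb E_Ns_f=\mathbb E_Us_f-\pi_P\mathbb E_Ps_f$, the negative class can be eliminated:

$$
\begin{aligned}
\mathbb E|s_f-y|&=\pi_P(1-\mathbb E_Ps_f)+(1-\pi_P)\mathbb E_Ns_f\\
&=2\pi_P(1-\mathbb E_Ps_f)+(\mathbb E_Us_f-\pi_P).
\end{aligned}\tag{2}
$$

With sample means in place of expectations, the last line is at most $\hat R_{lab}$. Hence every $f\in\mathcal F$ satisfies

$$
R\le2\hat R_{lab}
+4\pi_P\underbrace{\sup_{g\in\mathcal F}\big(\hat{\mathbb E}_Ls_g-\mathbb E_Ps_g\big)}_{\Phi_L}
+2\underbrace{\sup_{g\in\mathcal F}\big(\mathbb E_Us_g-\hat{\mathbb E}_Us_g\big)}_{\Phi_U}. \tag{3}
$$

Bounding $\Phi_L$ and $\Phi_U$ leads to the main result.

**Proposition 1.** *Assume (A) and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

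$$
\begin{aligned}
R\le2\hat R_{lab}&+8\pi_PC\sqrt{\frac{\mathcal V}{n_L}}+4\pi_P\sqrt{\frac{\ln(2/\delta)}{2n_L}}\\
&+4C\sqrt{\frac{\mathcal V}{n_U}}+2\sqrt{\frac{\ln(2/\delta)}{2n_U}},\qquad\text{where } C=4.
\end{aligned}\tag{4}
$$

The bound in [1] has an unspecified universal $C$ and assumes that $\mathcal F$ is uniformly bounded. Its confidence terms have $12\pi_P$, $6$ and $\ln(4/\delta)$ in place of $4\pi_P$, $2$ and $\ln(2/\delta)$. It therefore follows from Eq. (4). The next two subsections complete the proof.

### 3.3. Entropy ordering

Throughout, $\varepsilon$ is uniform on $\{-1,1\}^n$. The following lemma is the core of the argument.

**Lemma 1.** *Let $A\subseteq\{0,1\}^n$ have VC dimension at most $\mathcal V$, and let $a=a(\varepsilon)$ take values in $A$. Then $\mathbb E\langle\varepsilon,a\rangle\le4\sqrt{\mathcal Vn}$.*

*Proof.* If $\mathcal V=0$, then $a$ is constant and the expectation is zero. Let $\mathcal V\ge1$. Number the coordinates greedily, each time taking one of largest conditional entropy given those already taken. Thus

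$$
h_k:=H(a_k\mid a_{<k})\ \ge\ H(a_i\mid a_{<k})\qquad\text{for all } i,k. \tag{5}
$$

This order depends only on the law of $a$, so $\varepsilon$ is still uniform after the same renumbering. For $0\le k\le n$, define

$$
u_k=\mathbb E[\varepsilon\mid a_{\le k}],\qquad m_k=\mathbb E[a\mid a_{\le k}].
$$

These are martingales for the same filtration, with $u_0=0$ and $m_n=a$. In particular, their increments at different steps are orthogonal. Put $\alpha_k=\mathbb E\|u_k-u_{k-1}\|^2$ and $\beta_k=\mathbb E\|m_k-m_{k-1}\|^2$.

**What is known about $\varepsilon$.** Let $B$ be the event that $a_{\le k}$ equals a given attainable pattern, and let $u$ be the value of $u_k$ on $B$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

$$
e^{\|u\|^2}\le\mathbb E\big[e^{\langle u,\varepsilon\rangle}\mid B\big]\le\frac{\mathbb Ee^{\langle u,\varepsilon\rangle}}{\Pr(B)}\le\frac{e^{\|u\|^2/2}}{\Pr(B)}.
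$$

So $\|u\|^2\le2\ln(1/\Pr(B))$. Averaging over $B$ and using the chain rule for entropy, we get

$$
\sum_{j\le k}\alpha_j=\mathbb E\|u_k\|^2\le2H(a_{\le k})=2\sum_{j\le k}h_j. \tag{6}
$$

**What is unknown about $a$.** Since $\ln(1/q)\ge1-q$, a bit with mean $q$ has entropy at least $2q(1-q)$, which is twice its variance. Apply this to each $a_i$ conditionally on $a_{<k}$, and then use Eq. (5):

$$
\sum_{j\ge k}\beta_j=\mathbb E\|a-m_{k-1}\|^2\le\frac12\sum_{i=1}^nH(a_i\mid a_{<k})\le\frac n2\,h_k. \tag{7}
$$

**Pairing the two.** Let $J=\sum_{k=1}^nh_k/\sqrt k$. Every finite sequence $c_1,\dots,c_n$ satisfies

$$
\sum_k\frac{c_k}{\sqrt k}=\int_0^\infty\Big(\sum_{k\le t}c_k\Big)\frac{dt}{2t^{3/2}}, \tag{8}
$$

so Eq. (6) gives $\sum_k\alpha_k/\sqrt k\le2J$. Since $\sqrt j\le\sum_{k\le j}1/\sqrt k$, Eq. (7) gives

$$
\sum_j\sqrt j\,\beta_j\le\sum_k\frac1{\sqrt k}\sum_{j\ge k}\beta_j\le\frac n2J.
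$$

Now $\mathbb E\langle\varepsilon,a\rangle=\mathbb E\langle u_n,m_n\rangle$. By orthogonality and Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb E\langle\varepsilon,a\rangle&=\sum_k\mathbb E\langle u_k-u_{k-1},\,m_k-m_{k-1}\rangle\\
&\le\Big(\sum_k\frac{\alpha_k}{\sqrt k}\Big)^{1/2}\Big(\sum_k\sqrt k\,\beta_k\Big)^{1/2}\le\sqrt n\,J.
\end{aligned}\tag{9}
$$

Finally, $\sum_{k\le t}h_k$ is the entropy of a fixed set of at most $t$ coordinates of $a$. It is therefore at most $t$, and by the Sauer–Shelah lemma it is at most $\mathcal V\ln(et/\mathcal V)$ when $t\ge\mathcal V$. By Eq. (8),

$$
J\le\int_0^{\mathcal V}\frac{dt}{2\sqrt t}+\int_{\mathcal V}^\infty\frac{\mathcal V\ln(et/\mathcal V)}{2t^{3/2}}\,dt=\sqrt{\mathcal V}+3\sqrt{\mathcal V}.\qquad\blacksquare
$$

### 3.4. Uniform deviation

Lemma 1 concerns bits, whereas Eq. (3) concerns scores. The two are linked by $s=\int_0^1\mathbf 1[s>t]\,dt$.

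*Proof of Proposition 1.* Fix points $x_1,\dots,x_n$, and choose any $f_\varepsilon\in\mathcal F$ for each sign vector $\varepsilon$. For $t\in(0,1)$, set

$$
a_i^t=\mathbf 1[s_{f_\varepsilon}(x_i)>t]=\mathbf 1\Big[f_\varepsilon(x_i)>\ln\tfrac t{1-t}\Big].
$$

By (A), Lemma 1 applies to each $a^t$. Hence $\mathbb E\sum_i\varepsilon_is_{f_\varepsilon}(x_i)=\int_0^1\mathbb E\langle\varepsilon,a^t\rangle\,dt\le4\sqrt{\mathcal Vn}$. Since the choice of $f_\varepsilon$ was arbitrary,

$$
\mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_is_f(x_i)\le4\sqrt{\frac{\mathcal V}n}. \tag{10}
$$

Now let $\Phi$ be $\Phi_L$ or $\Phi_U$, let $x_1,\dots,x_n$ be the corresponding sample, and let $x'_1,\dots,x'_n$ be an independent copy. We use the standard symmetrization. By Jensen's inequality, replacing the population mean in $\Phi$ by the mean over the copy can only increase $\mathbb E\Phi$. Swapping $x_i$ with $x_i'$ preserves the joint law, so independent signs may be inserted. With Eq. (10), this gives

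$$
\mathbb E\Phi\le\mathbb E\sup_f\frac1n\sum_i\varepsilon_i\big(s_f(x_i)-s_f(x_i')\big)\le2\,\mathbb E\sup_f\frac1n\sum_i\varepsilon_is_f(x_i)\le8\sqrt{\frac{\mathcal V}n}.
$$

Scores lie in $[0,1]$, so changing one point changes $\Phi$ by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$
\Phi\le8\sqrt{\frac{\mathcal V}n}+\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$

With probability at least $1-\delta$, this holds for both $\Phi_L$ and $\Phi_U$. Substituting into Eq. (3) gives Eq. (4). $\blacksquare$

## 4. Discussion

### 4.1. Comparison with existing proofs

**Competitors.** The proof in [1] is deferred to a supplement that is not part of the arXiv source, and we have not seen it. The coefficients in [1] are exactly those obtained from Eq. (3) by the standard empirical Rademacher bound [26, Ch. 3], followed by a complexity estimate $C\sqrt{\mathcal V/n}$. Tab. 1 therefore compares the known routes to that estimate. All of them share symmetrization, concentration and the Sauer–Shelah lemma.

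*Table 1. Steps between the Sauer–Shelah lemma and Eq. (10). The constants from [11] and [14] were proved with an absolute value inside the supremum, which Proposition 1 does not need.*

| Route | Covering or packing theorem | Summation | $C$ |
|---|---|---|---|
| Textbook [10] | covering bound for VC function classes | Dudley's entropy integral | unspecified |
| Level sets [11] | Haussler's packing bound | chaining over nets | $5\sqrt5$ |
| Level sets with [14] | packing by random sampling | chaining over nets | $35$ |
| Level sets with [20, 21] | VC covering bound | chained mutual information | unspecified |
| This paper | none | one Cauchy–Schwarz inequality | $4$ |

**Results.** The earlier routes convert pattern counts into covering numbers, build an approximation of the class at every scale, and bound the links between consecutive scales. Here the pattern counts enter the final integral directly, and the only object constructed is an ordering of the sample. Eq. (9) is still a telescoping sum, and in that sense it is a relative of chaining. Its terms, however, are conditional expectations, so no approximating family has to be built or counted.

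### 4.2. Ablation of the assumptions

**Boundedness and independence.** The proof uses no bound on $f$, because the sigmoid already maps into $[0,1]$. It also does not need $X_L$ and $X_U$ to be independent of each other.

**The sharp VC inequality cannot be bypassed.** Take $\pi_P=0$ and a family $\mathcal D$ of sets with VC dimension $\mathcal V$. For $D\in\mathcal D$, let $f_D$ equal $1/M$ on $D$ and $-M$ elsewhere. Then (A) holds and $R=p(D)$. As $M\to\infty$, $2\hat R_{lab}$ tends uniformly to the empirical frequency of $D$ in $X_U$. Thus Proposition 1 contains the one-sided logarithm-free VC inequality, which is why we prove Lemma 1 instead of citing it.

**The threshold $\tau=0$ alone is not enough.** If $\mathcal V$ were read as the VC dimension of the hard classifiers only, both Eq. (4) and the bound of [1] would be false. Let $p_P=p_N$ be uniform on $[0,1]$, let $\pi_P=\frac12$, and draw the two samples independently. Let $\mathcal F$ consist of the functions equal to $3$ on a finite set and to $0.1$ elsewhere. Each of them predicts $1$ everywhere, so the hard classifiers have VC dimension $0$ and $R=\frac12$. Yet the function equal to $3$ exactly on $X_L$ almost surely has

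$$
2\hat R_{lab}=\frac2{1+e^{3}}+\Big(\frac2{1+e^{-0.1}}-1\Big)<0.15,
$$

while all other terms of the bound vanish as $n_L,n_U\to\infty$. So $\mathcal V$ must refer to the real-valued class, as it does in (A).

## 5. Conclusion

We have proved the Dist-PU generalization bound with $C=4$, without covering numbers or nets. Once the sample is ordered by conditional entropy, two elementary estimates and one Cauchy–Schwarz inequality reduce the problem to counting patterns. Since Lemma 1 does not involve PU learning, it can also replace the covering and chaining step in other bounds that rely on the rate $\sqrt{\mathcal V/n}$.
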